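# Estimating the margins in conditional multivariate extremes: a sharp variance bound and the critical dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias-corrected estimator of the conditional stable tail dependence function of Escobar-Bach, Goegebeur and Guillou (2020) fits the margins with a bandwidth so large that they can be treated as known. We ask whether this is desirable. Under third order, Hölder and differentiability conditions, we derive the limit of the estimator for every fixed ratio of its two bandwidths. For even log-concave kernels, we find the exact worst-case effect of this ratio on the asymptotic variance.

The answer rests on an inequality that does not involve covariates. In dimension $d$, the rank-based empirical stable tail dependence function has at most $(d-1)/4$ times the asymptotic variance of its known-margin counterpart. This holds at points of differentiability and for positive averages over such points, and the constant is sharp. Ranks are thus never worse, in this sense, if and only if $d\le5$. The same threshold holds for the empirical copula process of extreme-value copulas.

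**Keywords:** Asymptotic variance, bias correction, conditional stable tail dependence function, extreme-value copula, ranks.

## 1 Introduction

The joint extremes of a random vector are usually studied after its components have been brought to a common scale. Let $Y=(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, have continuous conditional margins $F_j(\cdot|x)$ given a covariate $X\in\mathbb R^p$. Put $U_j:=1-F_j(Y^{(j)}|X)$ and

$$L_t(y|x):=t\,\mathbb P(U_j\le y_j/t\text{ for some }j\mid X=x),\qquad y\in\mathbb R_+^d .$$

The conditional stable tail dependence function is $L(y|x):=\lim_{t\to\infty}L_t(y|x)$.

Escobar-Bach *et al.* (2018) estimate $L(\cdot|x)$ with two bandwidths, $c$ for the margins and $h$ for the dependence. Escobar-Bach *et al.* (2020) smooth this estimator along rays and then remove its bias at no cost in asymptotic variance. Their conditions force $c/h\to\infty$, so that the limit is the one obtained with known margins. But the ratio $c/h$ is chosen by the statistician, and with it the extent to which the margins behave as if they were known. *Is it a good idea to make the error in the margins negligible?*

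Bivariate results without covariates suggest that it is not. Genest and Segers (2010) proved that, for left-tail decreasing copulas, ranks decrease every entry of the limiting covariance of the empirical copula process. In higher dimensions they treat the independence copula. Bücher (2014) obtained the bivariate analogue for tail copulas. Oesting and Wintenberger (2020) compare rank-based estimators of extremal coefficients with other estimators that use known margins.

The rank-based limit process is known in any dimension (Einmahl *et al.*, 2012; see Bücher *et al.*, 2026, for growing dimension). In regression, estimated margins are handled by Veraverbeke *et al.* (2011) for copulas and by Gardes and Girard (2015) for tail copulas. We know of no sharp bound on the effect of ranks in dimension $d$, and of no result that locates the dimension at which they stop helping.

We prove that, at points of differentiability of $L$ and for positive averages over such points, ranks multiply the asymptotic variance by at most $(d-1)/4$, and that this constant is sharp. For the bias-corrected estimator, under the conditions of Section 2 and with an even log-concave kernel, this has three consequences.

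- If $d\le5$, every finite ratio $c/h$ is at least as good as $c/h\to\infty$.
- If $d\ge6$, this is false.
- In every dimension, a fixed combination of two such estimators has at most $(d-1)/(d+3)$ times the asymptotic variance obtained by Escobar-Bach *et al.* (2020), with the same rate and no asymptotic bias.

These statements compare given estimators at the same threshold and the same $h$. They are not information bounds.

Section 2 contains the estimators and the main results, and Section 3 gives examples. Section 4 extends the variance comparison of Genest and Segers to extreme-value copulas up to dimension five. The proofs are collected in Section 5.

## 2 Estimators and main results

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, where $X$ has density $f$. Fix $x_0$ with $f(x_0)>0$. When the covariate argument of a function is omitted, it equals $x_0$. For a kernel $K$, define

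$$\widehat F_{j}(z|x):=\frac{\sum_i K((X_i-x)/c)\,\mathbb 1\{Y_i^{(j)}\le z\}}{\sum_iK((X_i-x)/c)},$$

$$\widehat L^{(\lambda)}_k(y):=\frac nk\,\frac{\sum_iK((X_i-x_0)/h)\,\mathbb 1\{\widehat U_{ij}\le ky_j/n\text{ for some }j\}}{\sum_iK((X_i-x_0)/h)} .$$

The index $\lambda\in[0,\infty]$ records how the margins are fitted.

- For $0<\lambda<\infty$, take $c=\lambda h$ and $\widehat U_{ij}=1-\widehat F_j(Y_i^{(j)}|X_i)$.
- For $\lambda=\infty$, use the same formula with $c/h\to\infty$. This is the estimator of Escobar-Bach *et al.* (2018, 2020).
- For $\lambda=0$, take $c=h$ and $\widehat U_{ij}=1-\widehat F_j(Y_i^{(j)}|x_0)$. These are weighted ranks within the window.

We use the following conditions, in which $\mathcal N$ is a neighbourhood of $x_0$.

**Assumption $(\mathcal T)$.** *As $t\to\infty$, uniformly on $[0,T]^d\times\mathcal N$ for every $T$,*
$$L_t(y|x)=L(y|x)+\alpha(t|x)M(y|x)+\alpha(t|x)\beta(t|x)\{N(y|x)+o(1)\}.$$
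*Here $M$ and $N$ are continuous, $\alpha(\cdot|x_0)$ and $\beta(\cdot|x_0)$ are positive and regularly varying with indices $\rho,\rho'<0$, and $M(\cdot|x_0)$ is homogeneous of order $1-\rho$.*

**Assumption $(\mathcal H)$.** *As functions of $x\in\mathcal N$, uniformly in $t$, $z$ and bounded $y$: $f(x)$, $L(y|x)$ and $\alpha(t|x)$ are Hölder of order $\eta_1$; $M(y|x)$ and $\beta(t|x)$ are Hölder of order $\eta_2$; and the $F_j(z|x)$ are Hölder of order $\eta_F$.*

**Assumption $(\mathcal K)$.** *$K$ is an even bounded density supported in the unit ball, and its translates form a measurable class of VC type.*

**Assumption $(\mathcal S)$.** *On an open cone $\mathcal O\subset(0,\infty)^d$, $L$ has continuous partial derivatives $\dot L_j$ and $M$ is locally Lipschitz.*

**Assumption $(\mathcal R_k)$.** *We have $h,c,k/n\to0$, $kh^p\to\infty$, $\sqrt{kh^p}\,\alpha(n/k)\beta(n/k)=O(1)$ and*
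$$\sqrt{kh^p}\,\big\{h^{\eta_1}+\alpha(n/k)h^{\eta_2}+(n/k)\,c^{\eta_F}\big\}\to0 .$$

Apart from $(\mathcal S)$ and the symmetry of $K$, these conditions follow from those of Escobar-Bach *et al.* (2020). Their condition (3) requires in addition that $(h/c)^p=o(k/n)$. Hence any pair $(k,h)$ that they allow may be used here with any $\lambda$.

### 2.1 Asymptotic result for $\widehat L_k^{(\lambda)}$

Let $W$ be the centered Gaussian process on $\mathbb R_+^d$ with covariance
$$\Gamma(y,y'):=L(y)+L(y')-L(y\vee y').$$
Let $\mathbb W(g,y)$, for $g\in L^2(\mathbb R^p)$, be centered Gaussian with covariance $\langle g,g'\rangle\Gamma(y,y')$. Write $e_j$ for the unit vectors, and set
$$K_0:=K,\qquad K_\lambda:=K*\{\lambda^{-p}K(\cdot/\lambda)\},\qquad K_\infty:=0 .$$

**Theorem 2.1** *Assume $(\mathcal T)$, $(\mathcal H)$, $(\mathcal K)$, $(\mathcal S)$ and $(\mathcal R_k)$. For every compact $E\subset\mathcal O$, the process*
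$$\sqrt{kh^p}\,\big\{\widehat L_k^{(\lambda)}-L-\alpha(n/k)M-\alpha(n/k)\beta(n/k)N\big\}$$
*converges weakly in $\ell^\infty(E)$, jointly for finitely many $\lambda\in[0,\infty]$, to*
$$B_\lambda(y):=\frac1{\sqrt{f(x_0)}}\Big\{\mathbb W(K,y)-\sum_{j=1}^d\dot L_j(y)\,\mathbb W(K_\lambda,y_je_j)\Big\}.$$

### 2.2 Bias correction

We recall the construction of Escobar-Bach *et al.* (2020), with fixed tuning parameters. For $r>1$ and $\xi>0$, let
$$\breve L_k^{r,\xi}(y):=\Big(\frac1{r-1}\int_1^r\{\widehat L_k^{(\lambda)}(ay)/a\}^\xi\,da\Big)^{1/\xi},\qquad\gamma(r;\rho):=\frac1{r-1}\int_1^ra^{-\rho}\,da .$$
For $r_1\ne r_2$, $r_3\ne r_4$ and $0<s\ne1$, put
$$\breve\rho_k:=1-\frac1{\log s}\log\frac{\breve L_k^{r_1,\xi_1}(sy)-\breve L_k^{r_2,\xi_2}(sy)}{\breve L_k^{r_1,\xi_3}(y)-\breve L_k^{r_2,\xi_4}(y)},\qquad
\breve\alpha_k:=\frac{\breve L_k^{r_3,\xi_5}(y)-\breve L_k^{r_4,\xi_6}(y)}{\gamma(r_3;\breve\rho_k)-\gamma(r_4;\breve\rho_k)} .$$
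The bias is estimated at a second level $\bar k$, which gives
$$\overline L^{(\lambda)}(y):=\breve L_k^{r,\xi}(y)-\breve\alpha_{\bar k}\,\gamma(r;\breve\rho_{\bar k})\,(\bar k/k)^{\breve\rho_{\bar k}} .$$

**Theorem 2.2** *Add to the assumptions of Theorem 2.1 that $(\mathcal R_{\bar k})$ holds, $k=o(\bar k)$, $\sqrt{\bar kh^p}\,\alpha(n/\bar k)\to\infty$ and $\sqrt{\bar kh^p}\,\alpha^2(n/\bar k)=O(1)$. If $y\in\mathcal O$ and $M(y)\ne0$, then, jointly for finitely many $\lambda$,*
$$\sqrt{kh^p}\,\{\overline L^{(\lambda)}(y)-L(y)\}\xrightarrow{d}\frac1{r-1}\int_1^r\frac{B_\lambda(ay)}a\,da .$$

Denote the variance of this limit by $\sigma_\lambda^2$. Our question is how $\sigma^2_\lambda$ compares with $\sigma^2_\infty$.

### 2.3 A sharp variance inequality

In this subsection $L$ is any $d$-variate stable tail dependence function. Thus
$$L(y)=\int\max_j(w_jy_j)\,H(dw)$$
for a spectral measure $H$ on the unit simplex with $\int w_j\,H(dw)=1$ for all $j$. At points of differentiability of $L$, let
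$$Z(y):=W(y)-\sum_j\dot L_j(y)W(y_je_j).$$
Without covariates, $W$ and $Z$ are the usual limits of the empirical stable tail dependence function, with known margins and with ranks respectively (Einmahl *et al.*, 2012).

**Theorem 2.3** *(i) Let $\mu$ be a finite positive measure concentrated on a bounded set of points of $(0,\infty)^d$ at which $L$ is differentiable. Then*
$$\operatorname{Var}\int Z\,d\mu\ \le\ \frac{d-1}4\,\operatorname{Var}\int W\,d\mu. \tag{1}$$
*If $H$-almost every $w$ has at most $d^*$ non-zero coordinates, with $d^*\ge4$, then $d$ may be replaced by $d^*$.*

*(ii) Fix a non-zero finite positive measure $\pi$ with compact support in $(0,\infty)$, for instance a point mass. Let $\mu$ be its image under $a\mapsto ay$. The supremum of the ratio of the two variances in (1), over all $y$ and all $L$ that are smooth on $(0,\infty)^d$, equals $(d-1)/4$.*

In particular, in any dimension, ranks are never worse when at most five components can be extreme together.

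### 2.4 Choice of the marginal bandwidth

**Theorem 2.4** *In the setting of Theorem 2.2, let $K$ be log-concave and put*
$$R_d(\lambda):=\frac{\|K-K_\lambda\|_2^2+\frac{d-1}4\|K_\lambda\|_2^2}{\|K\|_2^2}.$$

*(i) The supremum of $\sigma_\lambda^2/\sigma_\infty^2$ over all distributions and points $y$ satisfying the assumptions is $R_d(\lambda)$.*

*(ii) We have $R_d(\lambda)\le1$ for all $\lambda\in(0,\infty)$ if and only if $d\le5$. For $d\le4$ the inequality is strict.*

*(iii) In every dimension, the estimator*
$$\frac4{d+3}\,\overline L^{(0)}(y)+\frac{d-1}{d+3}\,\overline L^{(\infty)}(y)$$
*is asymptotically normal and unbiased at rate $\sqrt{kh^p}$, with variance at most $\frac{d-1}{d+3}\sigma_\infty^2$. No other fixed weights summing to one give a smaller worst-case ratio.*

The bi-quadratic kernel and its products, used by Escobar-Bach *et al.* (2020), are even and log-concave. In their bivariate setting, and under $(\mathcal S)$, local ranks divide the asymptotic variance by at least four. The combination in (iii) divides it by at least five.

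### 2.5 Bias correction with signed weights

Estimating the bias at $\bar k\gg k$ leaves only positive weights in the limit. One can instead cancel the bias at level $k$, in the spirit of Fougères *et al.* (2015). For known $\rho$, take $\int a^{-1}\widehat L_k^{(\lambda)}(ay)\,\pi(da)$, where $\pi$ is a finite signed measure with compact support in $(0,\infty)$ and
$$\int\pi(da)=1,\qquad\int a^{-\rho}\,\pi(da)=0. \tag{2}$$
The critical dimension then drops from five to two.

**Proposition 2.5** *Let $\rho<0$. The inequality*
$$\operatorname{Var}\int a^{-1}Z(ay)\,\pi(da)\le\operatorname{Var}\int a^{-1}W(ay)\,\pi(da)$$
*holds for all $L$, all points of differentiability $y\in(0,\infty)^d$ and all $\pi$ satisfying (2) if and only if $d=2$.*

## 3 Examples

**Model 1: the extremal case.** For $0<b<1$, let
$$L(y)=\max(y_1,by_2,\dots,by_d)+(1-b)\sum_{j\ge2}y_j .$$
With independent standard Brownian motions $W_1,\dots,W_d$, we can take
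$$W(y)=W_1\big(\max(y_1,by_2,\dots,by_d)\big)+\sum_{j\ge2}W_j((1-b)y_j).$$
On the cone $y_1>b\max_{j\ge2}y_j$, the gradient of $L$ is $(1,1-b,\dots,1-b)$, so
$$Z(y)=\sum_{j\ge2}\big\{b\,W_j((1-b)y_j)-(1-b)W_1(by_j)\big\}. \tag{3}$$
The choice $b=1/2$ yields the sharpness statements above.

The model also shows that an entrywise comparison of covariances, as in the bivariate literature, cannot reach dimension five. Take $d=4$ and $b=1/4$, and let $y\to(1,4,4,0)$ and $y'\to(1,0,0,4)$ within the cone. Then $\operatorname{Cov}(W(y),W(y'))\to1$, whereas $\operatorname{Cov}(Z(y),Z(y'))\to9/8$.

**Model 2: symmetric dependence.** Let $L$ be symmetric and differentiable at $\mathbf 1=(1,\dots,1)$, and put $\chi:=2-L(e_1+e_2)$. Since $\dot L_j(\mathbf 1)=L(\mathbf 1)/d$,
$$\frac{\operatorname{Var}Z(\mathbf 1)}{\operatorname{Var}W(\mathbf 1)}=\frac{L(\mathbf 1)}d\{1+(d-1)\chi\}-1 .$$
For the logistic model $L(y)=(\sum_j y_j^2)^{1/2}$, this exceeds one from $d=11$ on and tends to infinity. The loss from ranks therefore occurs in standard models too.

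**Equal bandwidths.** For $p=1$ and the uniform kernel on $[-1,1]$, we have $\|K\|_2^2=1/2$, $\|K_1\|_2^2=1/3$ and $\|K-K_1\|_2^2=1/12$. The worst-case ratio for $c=h$ is then $R_d(1)=d/6$.

## 4 Application to extreme-value copulas

For a copula $C$, let $\mathbb B$ be centered Gaussian with covariance $C(u\wedge u')-C(u)C(u')$. At points of differentiability of $C$, let
$$\mathbb C(u):=\mathbb B(u)-\sum_j\dot C_j(u)\,\mathbb B(1,\dots,1,u_j,1,\dots,1).$$
These are the limits of the empirical copula process with known margins and with ranks, the latter under the smoothness condition of Segers (2012).

Positive dependence alone does not carry the theorem of Genest and Segers (2010) beyond $d=2$. The copula with density $2^{d-1}$ on $[0,\frac12]^d\cup[\frac12,1]^d$ is multivariate totally positive of order two. Yet as $u\uparrow(\frac12,\dots,\frac12)$, every $\dot C_j(u)$ tends to one, and $\operatorname{Var}\mathbb C(u)/\operatorname{Var}\mathbb B(u)\to(d-1)^2$. Max-stability restores the comparison up to dimension five.

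**Theorem 4.1** *Let $C(u)=\exp\{-L(-\log u)\}$ be an extreme-value copula of dimension $d\le5$. For every finite positive measure $\nu$ concentrated on points of $(0,1)^d$ at which $C$ is differentiable,*
$$\operatorname{Var}\int\mathbb C\,d\nu\le\operatorname{Var}\int\mathbb B\,d\nu .$$
*For each $d\ge6$, this fails for some point mass $\nu$ and some extreme-value copula that is smooth on $(0,1)^d$.*

Taking $\nu$ to be Lebesgue measure covers the multivariate Spearman coefficient based on $\int C(u)\,du$.

## 5 Proofs

### 5.1 Proof of Theorem 2.1

Put $\kappa:=kh^pf(x_0)$ and $\zeta_i:=(X_i-x_0)/h$, and let
$$V_{ij}:=\frac nk\{1-F_j(Y_i^{(j)}|X_i)\},\qquad\widehat V_{ij}:=\frac nk\widehat U_{ij}.$$
Each $V_{ij}$ is uniform on $[0,n/k]$ and independent of $X_i$. Choose $T$ with $E\subset(0,T)^d$.

*Step 1: the local empirical process.* Let $I_i(y):=\mathbb 1\{V_{ij}\le y_j\text{ for some }j\}$ and
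$$\mathbb W_n(g,y):=\kappa^{-1/2}\sum_i\big\{g(\zeta_i)I_i(y)-\mathbb E[g(\zeta_i)I_i(y)]\big\}.$$
Here $y\in[0,T]^d$, and $g$ ranges over a uniformly bounded class of VC type with a common bounded support. Then $\mathbb W_n$ converges weakly to $\mathbb W$ and is asymptotically equicontinuous for the distance $\|g-g'\|_2+\|y-y'\|$.

This follows from the central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22), whose conditions hold for the following reasons.

- Complements of orthants form a VC class, so the uniform covering numbers are polynomial.
- The summands have an envelope of size $O(\kappa^{-1/2})$, supported on an event of probability $O(\kappa/n)$. This gives the moment and Lindeberg conditions.
- The second moments of the increments sum to $O(\|g-g'\|_2^2+\|y-y'\|)$.
- The covariances converge, by $(\mathcal T)$ and $(\mathcal H)$.

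Write $\ell_n:=L+\alpha(n/k)M+\alpha(n/k)\beta(n/k)N$. For fixed $g$, assumptions $(\mathcal T)$, $(\mathcal H)$ and $(\mathcal R_k)$ give, uniformly on $[0,T]^d$,
$$\frac n\kappa\mathbb E[g(\zeta_1)I_1(y)]=\int g(\zeta)\frac{f(x_0+h\zeta)}{f(x_0)}L_{n/k}(y|x_0+h\zeta)\,d\zeta=\ell_n(y)\int g+o(\kappa^{-1/2}). \tag{4}$$

*Step 2: the margins.* For $\|\zeta\|\le1$, let $g_\zeta:=\lambda^{-p}K((\cdot-\zeta)/\lambda)$ if $0<\lambda<\infty$, and $g_\zeta:=K$ if $\lambda=0$. Define
$$G_j(v,\zeta):=\frac nk\,\frac{\sum_lg_\zeta(\zeta_l)\mathbb 1\{V_{lj}\le v\}}{\sum_lg_\zeta(\zeta_l)},$$
which is non-decreasing in $v$.

Let $\|\zeta_i\|\le1$. Every $X_l$ that enters $\widehat V_{ij}$ lies within $2c$ of $X_i$. By $(\mathcal H)$, there is a deterministic $\delta_n=O(nc^{\eta_F}/k)=o(\kappa^{-1/2})$ such that
$$V_{lj}\le V_{ij}-\delta_n\ \Longrightarrow\ Y_l^{(j)}>Y_i^{(j)}\ \Longrightarrow\ V_{lj}\le V_{ij}+\delta_n .$$
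Hence
$$G_j(V_{ij}-\delta_n,\zeta_i)\le\widehat V_{ij}\le G_j(V_{ij}+\delta_n,\zeta_i). \tag{5}$$

The sum in the numerator of $G_j$ equals $kv\,\mathbb Eg_\zeta(\zeta_1)+\sqrt\kappa\,\mathbb W_n(g_\zeta,ve_j)$. By the same central limit theorem, the denominator is $n\mathbb Eg_\zeta(\zeta_1)+O_{\mathbb P}(\sqrt{nh^p})$, uniformly in $\zeta$. Since $k\mathbb Eg_\zeta(\zeta_1)\sim\kappa$ and $\kappa=o(nh^p)$, we obtain, uniformly in $v\in[0,T]$ and $\zeta$,
$$G_j(v,\zeta)=v+\kappa^{-1/2}\{\mathbb W_n(g_\zeta,ve_j)+o_{\mathbb P}(1)\}. \tag{6}$$

If $\lambda=\infty$, define $G_j$ with the weights $K((X_l-x_0-h\zeta)/c)$. Then (5) still holds. The same argument at bandwidth $c$ gives $G_j(v,\zeta)=v+O_{\mathbb P}((kc^p)^{-1/2})$, so (6) holds with $g_\zeta:=0$. In all three cases, $\int K(\zeta)g_\zeta\,d\zeta=K_\lambda$.

*Step 3: bracketing.* Fix $\varepsilon>0$. By equicontinuity, we can split the unit ball into finitely many Borel cells $\Delta$, with points $\zeta_\Delta\in\Delta$, so that for large $n$ the event
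$$|\mathbb W_n(g_\zeta,ve_j)-\mathbb W_n(g_{\zeta_\Delta},ve_j)|\le\varepsilon\quad\text{for all }\Delta,\ \zeta\in\Delta,\ v\le T\text{ and }j$$
has probability at least $1-\varepsilon$. Put
$$z^\pm_{\Delta,j}:=y_j-\kappa^{-1/2}\mathbb W_n(g_{\zeta_\Delta},y_je_j)\pm2\varepsilon\kappa^{-1/2}.$$
On this event, outside a set of vanishing probability, (6) and equicontinuity give
$$G_j(z^-_{\Delta,j}+\delta_n,\zeta)<y_j<G_j(z^+_{\Delta,j}-\delta_n,\zeta)\qquad(\zeta\in\Delta,\ y\in E).$$
By (5), the quantity $\kappa^{-1}\sum_iK(\zeta_i)\mathbb 1\{\widehat V_{ij}\le y_j\text{ for some }j\}$ then lies between the two sums
$$\sum_\Delta\kappa^{-1}\sum_i(K\mathbb 1_\Delta)(\zeta_i)\,I_i(z^\pm_\Delta).$$
By (4) and Step 1, these sums equal
$$\sum_\Delta\ell_n(z_\Delta^\pm)\int_\Delta K+\kappa^{-1/2}\{\mathbb W_n(K,y)+o_{\mathbb P}(1)\}.$$
By $(\mathcal S)$ and the continuity of $N$,
$$\ell_n(z_\Delta^\pm)=\ell_n(y)+\nabla L(y)\cdot(z^\pm_\Delta-y)+o_{\mathbb P}(\kappa^{-1/2}).$$
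Finally, $0\le\dot L_j\le1$ and $\{nh^pf(x_0)\}^{-1}\sum_iK(\zeta_i)=1+o_{\mathbb P}(\kappa^{-1/2})$. On the event considered, we therefore have
$$\sup_{y\in E}\Big|\sqrt\kappa\{\widehat L^{(\lambda)}_k(y)-\ell_n(y)\}-\mathbb W_n(K,y)+\sum_j\dot L_j(y)\mathbb W_n(K_\lambda,y_je_j)\Big|\le3d\varepsilon+o_{\mathbb P}(1).$$
Since $\varepsilon$ is arbitrary, the theorem follows from Step 1. $\square$

### 5.2 Proof of Theorem 2.2

The argument follows Escobar-Bach *et al.* (2020). Put $v:=(kh^p)^{-1/2}$, $\bar v:=(\bar kh^p)^{-1/2}=o(v)$ and $\bar\alpha:=\alpha(n/\bar k)$.

By Taylor's formula, the power mean $\breve L_k^{r,\xi}(y)$ differs from the arithmetic mean $\breve L_k^{r,1}(y)$ by $O_{\mathbb P}(\alpha^2(n/k)+v^2)$, and likewise at level $\bar k$. At both levels, $\alpha^2+\alpha\beta=O(\bar v)$. Theorem 2.1 thus shows that
$$v^{-1}\{\breve L^{r,\xi}_k(y)-L(y)-\alpha(n/k)M(y)\gamma(r;\rho)\}$$
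has the stated limit. It also shows that
$$\breve L_{\bar k}^{r',\xi'}=L+\bar\alpha M\gamma(r';\rho)+O_{\mathbb P}(\bar v)$$
at $y$ and at $sy$, for any fixed $r'$ and $\xi'$.

Since $\gamma(\cdot\,;\rho)$ is strictly increasing and $\bar v=o(\bar\alpha)$, it follows that
$$\breve\rho_{\bar k}=\rho+O_{\mathbb P}(\bar v/\bar\alpha),\qquad\breve\alpha_{\bar k}=\bar\alpha M(y)+O_{\mathbb P}(\bar v).$$
The derivative of $\varrho\mapsto z^\varrho$ is bounded uniformly in $z\ge1$ and $\varrho\le\rho/2$. So the term subtracted in $\overline L^{(\lambda)}$ equals $\bar\alpha(\bar k/k)^\rho M(y)\gamma(r;\rho)+O_{\mathbb P}(\bar v)$.

It remains to compare $\bar\alpha(\bar k/k)^\rho$ with $\alpha(n/k)$. The identity $L_{tz}(y)=zL_t(y/z)$, together with $(\mathcal T)$ and $M(y)\neq0$, gives
$$\alpha(tz)-z^\rho\alpha(t)=O(\alpha(t)\beta(t))$$
uniformly in $z\in[1,2]$. Iteration extends this to all $z\ge1$, because $\sum_{i\ge0}\alpha(2^it)\beta(2^it)=O(\alpha(t)\beta(t))$ by Potter's bounds. With $t=n/\bar k$ and $z=\bar k/k$, the difference is $O(\bar v)=o(v)$. $\square$

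### 5.3 Proof of Theorem 2.3

The idea is that the rank correction is a sum of $d$ orthogonal projections, each applied to one piece of a partition of the exceedance set. We then use the standard fact that $2P-\mathrm{Id}$ is an isometry whenever $P$ is an orthogonal projection.

**Lemma 5.1** *Let $P_1,\dots,P_d$ be orthogonal projections of an $L^2$ space that preserve non-negativity. Let $\varphi_j,\psi_j,\Phi\in L^2$ satisfy*
$$0\le\varphi_j\le\psi_j\le\Phi,\qquad P_j\psi_j=\psi_j,\qquad\Phi_0:=\sum_j\varphi_j\le\Phi .$$
*Put $S:=\sum_jP_j\varphi_j$ and $Q:=\sum_j\|\varphi_j\|^2$. Then*
$$\|2S-\Phi_0\|^2\le dQ,\qquad Q\le\|\Phi_0\|^2,\qquad Q\le\langle S,\Phi\rangle, \tag{7}$$
*and*
$$\|S\|^2\le\frac{d+3}4\langle S,\Phi\rangle. \tag{8}$$

*Proof.* We have $2S-\Phi_0=\sum_j(2P_j\varphi_j-\varphi_j)$, and the $j$-th term has norm $\|\varphi_j\|$. The Cauchy–Schwarz inequality, applied pointwise, gives the first bound in (7). The second holds because the $\varphi_j$ are non-negative. For the third,
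$$\langle P_j\varphi_j,\Phi\rangle\ge\langle P_j\varphi_j,\psi_j\rangle=\langle\varphi_j,\psi_j\rangle\ge\|\varphi_j\|^2 .$$
Finally,
$$4\|S\|^2=\|2S-\Phi_0\|^2-\|\Phi_0\|^2+4\langle S,\Phi_0\rangle\le(d-1)Q+4\langle S,\Phi\rangle\le(d+3)\langle S,\Phi\rangle.\qquad\square$$

*The projections.* Let $\Lambda:=dt\otimes H(dw)$ on the product of $(0,\infty)$ and the simplex. Put
$$u_j:=t/w_j\in(0,\infty],\qquad A_j(y):=\{u_j\le y_j\},\qquad A(y):=\bigcup_jA_j(y).$$
Then $\Lambda(A(y))=L(y)$ and $\Lambda(A(y)\cap A(y'))=\Gamma(y,y')$. Hence $W(y)\mapsto\mathbb 1_{A(y)}$ extends to a linear isometry into $L^2(\Lambda)$.

On $\{w_j>0\}$, in the coordinates $(u_j,w)$, the measure $\Lambda$ is the product of Lebesgue measure and the probability measure $w_jH(dw)$. On this set, let $P_j$ integrate out $w$ with $u_j$ held fixed. On $\{w_j=0\}$, let $P_j\varphi:=0$. Then $P_j$ is an orthogonal projection that preserves non-negativity and fixes $\mathbb 1_{A_j(y)}$.

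Let $J(y,w)$ be the smallest index that maximizes $w_jy_j$. The sets $D_j(y):=A_j(y)\cap\{J(y,w)=j\}$ partition $A(y)$. Put
$$\theta_j:=\int w_j\mathbb 1\{J(y,w)=j\}\,H(dw).$$
Then $L(z)\ge\sum_j\theta_jz_j$ for all $z$, with equality at $z=y$. At a point of differentiability, therefore, $\theta_j=\dot L_j(y)$, and
$$P_j\mathbb 1_{D_j(y)}=\dot L_j(y)\,\mathbb 1_{A_j(y)}. \tag{9}$$

Now take
$$\varphi_j:=\int\mathbb 1_{D_j(y)}\,\mu(dy),\qquad\psi_j:=\int\mathbb 1_{A_j(y)}\,\mu(dy),\qquad\Phi:=\int\mathbb 1_{A(y)}\,\mu(dy).$$
Lemma 5.1 applies, with $\Phi_0=\Phi$. By (9), the isometry sends $\int W\,d\mu$ to $\Phi$ and $\int Z\,d\mu$ to $\Phi-S$. Moreover,
$$4\|\Phi-S\|^2=\|2S-\Phi\|^2+3\|\Phi\|^2-4\langle S,\Phi\rangle\le dQ+3\|\Phi\|^2-4\langle S,\Phi\rangle. \tag{10}$$

*Part (i) for $d\ge4$.* By (7), the right-hand side of (10) is at most
$$(d-4)Q+3\|\Phi\|^2\le(d-1)\|\Phi\|^2,$$
which proves (1). The function $2P_j\varphi_j-\varphi_j$ vanishes where $w_j=0$. If at most $d^*$ coordinates of $w$ are non-zero, the first bound in (7) therefore holds with $d^*$ in place of $d$, and so does the rest of the argument.

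*Part (i) for $d\le3$.* Let $S_y:=\sum_j\dot L_j(y)\mathbb 1_{A_j(y)}$. For any two points of differentiability $y$ and $y'$, (9) gives
$$\langle S_y,\mathbb 1_{A(y')}\rangle\ge\sum_j\langle P_j\mathbb 1_{D_j(y)},\mathbb 1_{A_j(y')}\rangle=\sum_j\Lambda(D_j(y)\cap A_j(y'))\ge\sum_j\Lambda(D_j(y)\cap D_j(y')). \tag{11}$$

Suppose that $y_j>y_j'$ for at most one index $j$. Then at most one of the sets $A_j(y)$ meets the complement of $A(y')$, so $S_y\le\mathbb 1_{A(y)}$ on that complement. Since $\int S_y\,d\Lambda=\sum_jy_j\dot L_j(y)=\Lambda(A(y))$, it follows that
$$\langle S_y,\mathbb 1_{A(y')}\rangle\ge\Lambda(A(y)\cap A(y')). \tag{12}$$

When $d\le3$, at least one of the ordered pairs $(y,y')$ and $(y',y)$ satisfies this supposition. Apply (12) to that pair and (11) to the other, add the two inequalities, and integrate against $\mu\otimes\mu$. This gives
$$2\langle S,\Phi\rangle\ge\|\Phi\|^2+Q .$$
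The right-hand side of (10) is then at most $(d-2)Q+\|\Phi\|^2\le(d-1)\|\Phi\|^2$.

*Part (ii).* Take Model 1 with $b=1/2$ and $y=(1+\varepsilon,2,\dots,2)$. By (3),
$$Z(ay)=\frac12\sum_{j\ge2}\{W_j(a)-W_1(a)\}.$$
As $\varepsilon\downarrow0$, $W(ay)\to\sum_{j=1}^dW_j(a)$ in $L^2$, locally uniformly in $a$. These two processes are independent Brownian motions, with variance parameters $d(d-1)/4$ and $d$. Hence
$$\frac{\|\Phi-S\|^2}{\|\Phi\|^2}\to\frac{d-1}4,\qquad\frac{\langle\Phi,\Phi-S\rangle}{\|\Phi\|^2}\to0. \tag{13}$$

For smooth examples, use the asymmetric logistic functions of Tawn (1990),
$$L^{[m]}(y):=\Big(y_1^m+\sum_{j\ge2}(y_j/2)^m\Big)^{1/m}+\frac12\sum_{j\ge2}y_j .$$
As $m\to\infty$, they converge locally uniformly to Model 1, and their gradients converge at the chosen $y$. All the covariances involved therefore converge. So (13) also holds for $L^{[m]}$, on letting first $m\to\infty$ and then $\varepsilon\downarrow0$. $\square$

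### 5.4 Proof of Theorem 2.4

Use the notation of Section 5.3, with $\mu$ the image under $a\mapsto ay$ of $da/\{(r-1)a\}$ on $[1,r]$. Then
$$f(x_0)\sigma_\lambda^2=\|K\otimes\Phi-K_\lambda\otimes S\|^2 .$$
For any $\widetilde K\in L^2(\mathbb R^p)$,
$$\|K\otimes\Phi-\widetilde K\otimes S\|^2=\|K-\widetilde K\|_2^2\|\Phi\|^2+\|\widetilde K\|_2^2\|\Phi-S\|^2+2\langle K-\widetilde K,\widetilde K\rangle\langle\Phi,\Phi-S\rangle. \tag{14}$$

We determine the sign of the last term. Since $J(ay,w)$ does not depend on $a$, the $\varphi_j$ have disjoint supports. Thus $Q=\|\Phi\|^2$, and (7) gives $\langle\Phi,\Phi-S\rangle\le0$.

For $0<\lambda<\infty$, the continuous function $K*K_\lambda$ is even. It is also log-concave, because convolution preserves log-concavity (Prékopa, 1973). It is therefore maximal at the origin, and
$$\|K_\lambda\|_2^2=\int(K*K_\lambda)(\lambda\zeta)\,K(\zeta)\,d\zeta\le(K*K_\lambda)(0)=\langle K,K_\lambda\rangle .$$
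Hence $\langle K-K_\lambda,K_\lambda\rangle\ge0$. This is trivially true for $\lambda\in\{0,\infty\}$ as well.

(i) For $\widetilde K=K_\lambda$, the last term of (14) is non-positive. So (1) gives $\sigma^2_\lambda\le R_d(\lambda)\sigma_\infty^2$. By (13), this bound is approached by the functions $L=L^{[m]}$. It remains to realize them in a model that satisfies the assumptions.

Let $X$ be uniform on a ball around $x_0$. Let $Y$ be independent of $X$, with the Archimax copula
$$\{1+L(v_1^{-1}-1,\dots,v_d^{-1}-1)\}^{-1}$$
(Charpentier *et al.*, 2014). For $d=2$, this is the family used in Model 2 of Escobar-Bach *et al.* (2020). Then
$$L_t(y)=\frac{\ell}{1+\ell/t},\qquad\ell:=L\Big(\frac{y_1}{1-y_1/t},\dots,\frac{y_d}{1-y_d/t}\Big).$$
The derivatives in $z$ of $L(y_1e^{z_1},\dots,y_de^{z_d})$, of every order, are continuous in $(y,z)\in\mathbb R_+^d\times\mathbb R^d$. A Taylor expansion in $1/t$ therefore yields $(\mathcal T)$ with $\alpha(t)=\beta(t)=1/t$. On $(0,\infty)^d$,
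$$M=\sum_jy_j^2\dot L_j-L^2\le L\cdot(\max_jy_j-L)<0 .$$
Assumptions $(\mathcal H)$ and $(\mathcal S)$ are immediate.

(ii) From $\langle K-K_\lambda,K_\lambda\rangle\ge0$ we get $\|K\|_2^2\ge\|K-K_\lambda\|_2^2+\|K_\lambda\|_2^2$. Hence
$$R_d(\lambda)\le1-\frac{5-d}4\,\frac{\|K_\lambda\|_2^2}{\|K\|_2^2}.$$
Conversely, $K_\lambda\to K$ in $L^2$ as $\lambda\downarrow0$. So $R_d(\lambda)\to(d-1)/4$, which exceeds one when $d\ge6$.

(iii) By the joint convergence in Theorem 2.2, the estimator $\tau\overline L^{(0)}+(1-\tau)\overline L^{(\infty)}$ corresponds to $\widetilde K=\tau K$ in (14). For $\tau\in[0,1]$, its variance ratio is at most
$$(1-\tau)^2+\tau^2\,\frac{d-1}4 .$$
By (13), this value is approached for every real $\tau$. Its minimum is $(d-1)/(d+3)$, attained at $\tau=4/(d+3)$. $\square$

### 5.5 Proof of Proposition 2.5

Let $q(v):=\int_{[v,\infty)}a^{-1}\pi(da)$ for $v>0$. Define $\varphi_j$, $\Phi$ and $S$ as in Section 5.3, now with a signed measure. Then $\varphi_j=q(u_j/y_j)\mathbb 1\{J(y,w)=j\}$ and $\|\Phi\|^2=L(y)\|q\|_2^2$. Since $y_j\le L(y)$,
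$$\|\varphi_j-P_j\varphi_j\|^2=y_j\dot L_j(y)\{1-\dot L_j(y)\}\|q\|_2^2\le\tfrac14\|\Phi\|^2 .$$
For $d=2$, the triangle inequality gives $\|\Phi-S\|\le\|\Phi\|$.

For $d\ge3$, let $m$ be a positive integer, $b:=2^{-1/m}$ and $\theta:=1/\{1+(d-1)b\}$. Take $y=\mathbf 1$ and
$$L(z):=\theta\sum_j\max\big(z_j,\ b\max_{i\ne j}z_i\big).$$
On the $j$-th atom of $H$, we have $u_i=u_j/b$ for $i\ne j$. Also $\dot L_j(\mathbf 1)=\theta$. The variance ratio is therefore
$$\frac{\|(1-\theta)q-(d-1)\theta\,q(\cdot/b)\|_2^2}{\|q\|_2^2}.$$
Let $q_m$ equal $(-1)^l$ on $(b^{l+1},b^l]$ for $0\le l<m$, and zero elsewhere. Then $\|q_m\|_2^2=1/2$ and $\|q_m+q_m(\cdot/b)\|_2\to0$. So the ratio for $q_m$ tends to $(2-2/d)^2>1$.

It remains to enforce (2), which reads $\int q=1$ and $\int v^{-\rho}q(v)\,dv=0$. Fix step functions $q^0$ and $q^1$ of bounded support for which these two integrals are $(1,0)$ and $(0,1)$ respectively. Both integrals of $q_m$ tend to zero. Subtracting $o(1)$ multiples of $q^0$ and $q^1$ thus gives a function $\widetilde q_m$ for which both vanish, with the same limiting ratio.

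Now take $q=q^0+t\widetilde q_m$, with first $m$ and then $t$ large. This step function comes from a finitely supported $\pi$ that satisfies (2), and its ratio exceeds one. $\square$

### 5.6 Proof of Theorem 4.1

The variances of $\mathbb B$ and $\mathbb C$ are bounded. By approximation, we may therefore assume that $\nu$ has compact support in $(0,1)^d$. With $y=-\log u$ and $y'=-\log u'$, we have $\dot C_j(u)=C(u)\dot L_j(y)/u_j$ and
$$\operatorname{Cov}\Big(\frac{\mathbb B(u)}{C(u)},\frac{\mathbb B(u')}{C(u')}\Big)=e^{\Gamma(y,y')}-1=\sum_{l\ge1}\frac1{l!}\,\Lambda^{\otimes l}\big(A(y)^l\cap A(y')^l\big).$$
This is the usual chaos expansion for Poisson void events.

Let $\mu$ be the image of $C(u)\nu(du)$ under $u\mapsto-\log u$. In $L^2(\Lambda^{\otimes l})$, put
$$\Phi_l:=\int\mathbb 1_{A(y)^l}\,\mu(dy),\qquad S_l:=\sum_j\int\dot L_j(y)\,\mathbb 1_{A_j(y)^l}\,\mu(dy).$$
Then
$$\operatorname{Var}\int\mathbb B\,d\nu=\sum_{l\ge1}\frac{\|\Phi_l\|^2}{l!},\qquad\operatorname{Var}\int\mathbb C\,d\nu=\sum_{l\ge1}\frac{\|\Phi_l-S_l\|^2}{l!}. \tag{15}$$

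Apply Lemma 5.1 with the projections $P_j^{\otimes l}$, the function $\Phi=\Phi_l$, and
$$\varphi_j:=\int\mathbb 1_{D_j(y)\times A_j(y)^{l-1}}\,\mu(dy),\qquad\psi_j:=\int\mathbb 1_{A_j(y)^l}\,\mu(dy).$$
Its hypotheses hold because, for each $y$, the sets $D_j(y)\times A_j(y)^{l-1}$ are disjoint, and the $j$-th is contained in $A_j(y)^l\subset A(y)^l$. By (9), $S=S_l$. For $d\le5$, (8) gives $\|S_l\|^2\le2\langle S_l,\Phi_l\rangle$, that is,
$$\|\Phi_l-S_l\|\le\|\Phi_l\| .$$
Summing over $l$ in (15) proves the first assertion.

For $d\ge6$, Theorem 2.3(ii) provides a smooth $L$ and a point $y$ with $\operatorname{Var}Z(y)>\operatorname{Var}W(y)$. Let $\nu$ be the point mass at $e^{-\varepsilon y}$. The two series in (15) are then $\varepsilon\operatorname{Var}W(y)+O(\varepsilon^2)$ and $\varepsilon\operatorname{Var}Z(y)+O(\varepsilon^2)$. The inequality therefore fails for small $\varepsilon$. $\square$
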